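\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Polynomial-Time and Rate-Optimal Estimators of Perturbed Utility Models with Unknown Perturbations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A Perturbed Utility Model (PUM) is specified by utility parameters and a convex perturbation. Lin, Yin, and Liu (2026) learn both from individual choices. They prove consistency when the perturbation is generated by a fixed finite dictionary and a non-convex bi-level problem is solved globally. We remove both requirements for correctly specified PUMs. The prediction residuals of a candidate model define a cutting plane in the joint parameter space. With $D$ parameters and $N$ observations, this yields a consistent estimator that uses $O(D^2\log(ND))$ passes of convex forward solves. The dictionary may grow with the sample. For a regular fixed dictionary, the estimator is root-$N$ consistent and one scoring step makes it efficient.

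We then let every leaf and nest function be unknown, and allow nests to overlap. When the marginal penalties have $s\ge1$ bounded derivatives and the leaf penalties are strongly convex, the mean squared error of the choice probabilities is $O(N^{-2s/(2s+1)})$, and we prove a matching lower bound. The exponent does not depend on the number of alternatives. The constant and the computational cost are polynomial in the numbers of alternatives and nests. Under further design conditions, the utility parameters are estimated at the root-$N$ rate with semiparametric efficiency.

\medskip
\noindent\textbf{Keywords:} Discrete choice; Perturbed utility; Cutting-plane methods; Minimax rates; Semiparametric efficiency
\end{abstract}

\section{Introduction}

A discrete choice model has two parts: utilities that depend on observed attributes, and a rule that turns utilities into choice probabilities. The Multinomial Logit (MNL) model of McFadden (1974) fixes the rule and estimates the utilities by convex optimization. Perturbed Utility Models (McFadden and Fosgerau, 2012; Fudenberg et al., 2015) describe a much wider set of rules, in which the probabilities maximize expected utility less a convex perturbation. The perturbation determines how alternatives substitute for one another, so one would like to learn it from data (Yao et al., 2024).

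When the perturbation is known, the Fenchel--Young loss of Blondel et al.\ (2020) keeps estimation convex. Lin, Yin, and Liu (2026) develop this approach for PUMs and extend it to unknown perturbations through Parametric Basis Estimation (PBE). Their main result on joint estimation, Theorem~5, shows that a global solution of the PBE bi-level problem is consistent. They point out three limits of this result. Their algorithm is only guaranteed to approach stationary points, the dictionary cannot grow with the sample, and no joint limit distribution is obtained.

Related work offers either statistical efficiency or global convergence. Klein and Spady (1993) and Lee (1995) estimate choice models with unknown links by maximizing non-concave kernel likelihoods. For nested logit, Pham and Mai (2026) certify the global likelihood maximum by branch-and-bound, at a worst-case cost exponential in the number of nests. For two alternatives, the Isotron learns an unknown monotone link in polynomial time (Kalai and Sastry, 2009). Up to logarithms, its variants have squared error $N^{-1/3}$ for Lipschitz links (Kakade et al., 2011) and excess loss $N^{-1/2}$ for bi-Lipschitz links, the latter without correct specification (Hu et al., 2024). Multiclass guarantees for general losses have exponents that deteriorate with the number of classes (Hu et al., 2026). The closest multiclass result is that of Agarwal et al.\ (2014), who also expand the inverse link in a finite basis. Their theorem bounds the training error on noiseless data, and their procedure does not estimate the link.

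In this paper, we introduce Cutting-Plane Basis Estimation (CBE), which addresses all three limits. Perturbed utility is linear in the utility parameters and dictionary weights together. As a result, the population residuals of an incorrect model define a hyperplane that separates it from the true model. CBE feeds the sample hyperplanes to the ellipsoid method and returns the visited model with the lowest Brier score. Two ingredients come from earlier work. The quantity controlled by the cuts is a multiclass version of the omnigap of Hu et al.\ (2024), which goes back to Gopalan et al.\ (2023). The use of an ellipsoid run as a certificate appears in Papadimitriou and Roughgarden (2008) and Nemirovski et al.\ (2010). Our contribution is the joint cut and the proof that the resulting short list supports optimal estimation.

For a general dictionary, we prove that CBE is consistent whenever the approximation error vanishes and the dictionary grows slightly more slowly than the sample (Theorem~\ref{thm:cons}). No moment, curvature, or full-support condition is needed. For a regular fixed dictionary, we obtain the root-$N$ rate and an efficient joint limit distribution (Theorem~\ref{thm:param}).

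Our main result treats the leaf and nest functions as nonparametric (Theorem~\ref{thm:rate}). CBE returns a PUM in the maintained class and attains the one-dimensional minimax rate, with no logarithmic loss and at a cost polynomial in the numbers of alternatives and nests. A cross-fitted correction then gives efficient root-$N$ inference on the utility parameters (Theorem~\ref{thm:semi}).

Section~\ref{sec:found} sets out the model and shows that local search can fail for PBE. Section~\ref{sec:cut} constructs the estimator. Sections~\ref{sec:asym} and~\ref{sec:np} give the results for general dictionaries and for nonparametric perturbations, and Section~\ref{sec:conc} discusses what remains open. The longer proofs are in the Electronic Companion.

\section{Foundations of Joint Estimation}\label{sec:found}

\subsection{Model and Dictionary}

There are $K\ge2$ alternatives, and $\Delta$ is the probability simplex in $\R^K$. We observe $N$ independent copies of $(X,Y)$, where $X\in\R^{K\times d}$ has rows $x_i^\top$ and $Y\in\{e_1,\dots,e_K\}$ records the choice. Population and sample averages are written $P$ and $P_N$. Norms are Euclidean unless indicated, and $\|f\|_P^2:=P\|f\|^2$. The projection onto $\one^\perp$ is $\Pi$.

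Given a dictionary $F_1,\dots,F_J$, put $D:=d+J$. For $\theta=(\beta,\omega)\in\R^D$, define
\[
\Lambda_\omega:=\sum_{j=1}^J\omega_jF_j,
\qquad
U_\theta(X,q):=q^\top X\beta-\Lambda_\omega(q).
\]
Gradients of $U_\theta$ are taken in $q$. We maintain two conditions.
\begin{itemize}
\item[(A1)] The vector $p_0(X):=\E[Y\mid X]$ maximizes $U_0(X,q):=q^\top X\beta_0-\Lambda_0(q)$ over $\Delta$. Here $\Lambda_0$ is continuous and strictly convex, and $\beta_0$ lies in a known compact convex set $\mathcal B$.
\item[(A2)] Each $F_j:\Delta\to[-1,1]$ is continuous, convex, and differentiable on $\ri\Delta$. The weights range over a nonempty compact convex set $\mathcal W$, and $\Lambda_\omega$ is strictly convex for each $\omega\in\mathcal W$. The set $\Theta:=\mathcal B\times\mathcal W$ lies in the ball of radius $B\ge1$ about the origin.
\end{itemize}
After rescaling, (A2) covers the PBE dictionaries, including those that contain Shannon entropy. For $\theta\in\Theta$, let $p_\theta(X)$ be the maximizer of $U_\theta(X,\cdot)$ over $\Delta$. It may have zero coordinates.

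To accommodate unbounded attributes, we use the weight $w(X):=1/\max\{1,\|x_1\|,\dots,\|x_K\|\}$. We say that the attributes are \emph{bounded} if every $\|x_i\|\le1$ almost surely, in which case $w=1$.

\subsection{Limitations of Local Search for PBE}

PBE fits $\beta$ by the Fenchel--Young loss for each $\omega$, and then minimizes the Brier score $P_N\|Y-p_\theta\|^2$ over $\omega$. This outer problem can have a false local minimum even with unlimited data.

\begin{example}[A false local minimum]
Take $K=4$, the nests $\{1,2\}\subset\{1,2,3\}$, and the primitive $\frac{13}2(u^2-u)$ at every leaf and nest. Give the leaves and the two nests the weights $(1,\,12(1-t),\,12t)/13$, with $t\in[0,1]$. Up to a multiple of $\one$,
\[
\nabla\Lambda_t(q)=q+12(1-t)(q_1+q_2-\tfrac12)(e_1+e_2)+12t(q_4-\tfrac12)e_4 .
\]
Let $\mathcal B=\{\beta_0\}$ and $X\beta_0\equiv(0.3125,0.3125,0.265,0.23)$, and let the true value be $t=0$. The first-order condition and its derivative in $t$ give
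\begin{gather*}
p(0)=(0.2525,0.2525,0.265,0.23),\qquad p(1)=(0.1925,0.1925,0.145,0.47),\\
p'(1)=(-0.492,-0.492,0.888,0.096).
\end{gather*}
The model is identified, because $\Pi\nabla\Lambda_t(p(0))$ is a nonconstant affine function of $t$. The population Brier score is a constant plus $\|p(t)-p(0)\|^2$, and its derivative at $t=1$ is $-0.04896$. The sample derivative converges to the same number. With probability tending to one, the wrong endpoint $t=1$ is therefore a strict local minimizer of the PBE criterion.
\end{example}

\section{Cutting-Plane Estimation of Perturbed Utility Models}\label{sec:cut}

\subsection{The Residual Vector}

Dictionary gradients may diverge at the boundary, so we solve the forward problem on a slightly smaller simplex. Set
\[
\varepsilon:=N^{-2},\qquad \kappa:=\frac{\varepsilon}{8BD},\qquad
\Delta_\kappa:=\{q\in\Delta:q_i\ge\kappa/K\text{ for all }i\}.
\]
Fix a deterministic measurable \emph{forward solver} that returns a point $\pi=\pi_\theta(X)\in\Delta_\kappa$ with
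\begin{equation}\label{eq:solver}
w(X)\max_{q\in\Delta_\kappa}(q-\pi)^\top\nabla U_\theta(X,\pi)\le\varepsilon/4 .
\end{equation}
The exact maximizer over $\Delta_\kappa$ is one such point. Define the \emph{residual vector}
\[
g(\theta):=P_N\Big[w\cdot\Big(X^\top(Y-\pi_\theta),\ \big\{-\nabla F_j(\pi_\theta)^\top(Y-\pi_\theta)\big\}_{j=1}^J\Big)\Big]\in\R^D .
\]
Its first block is the feature discrepancy of Fenchel--Young estimation. Its second block tests the residuals against the marginal penalty of each dictionary element. By linearity, for every $\theta_*\in\R^D$,
\begin{equation}\label{eq:linear}
\theta_*^\top g(\theta)=P_N\big[w\,(Y-\pi_\theta)^\top\nabla U_{\theta_*}(X,\pi_\theta)\big].
\end{equation}

\begin{lemma}[Bounds on the Residual Vector]\label{lem:res}
For $\theta\in\Theta$ and every $q\in\Delta$, we have $w\,(q-\pi_\theta)^\top\nabla U_\theta(X,\pi_\theta)\le\varepsilon$. Moreover, $\theta^\top g(\theta)\le\varepsilon$ and $\|g(\theta)\|\le G:=2KD/\kappa$.
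\end{lemma}

\begin{proof}
Write $a=w\nabla U_\theta(X,\pi)$ and $u=\one/K$. Since $w|U_\theta|\le BD$, concavity gives $(u-\pi)^\top a\ge-2BD$. Applying \eqref{eq:solver} at $(1-\kappa)q+\kappa u$ yields
\[
(1-\kappa)(q-\pi)^\top a\le\varepsilon/4+2\kappa BD=\varepsilon/2 .
\]
This proves the first claim, and the second follows with $q=Y$. The numbers $t_i=(e_i-\pi)^\top\nabla F_j(\pi)$ satisfy $t_i\le F_j(e_i)-F_j(\pi)\le2$ and $\sum_i\pi_it_i=0$. Hence $|t_i|\le2K/\kappa$. The first block of $g$ has norm at most $2$, which gives the last claim.
\end{proof}

Suppose that the true model is $\theta_0\in\Theta$. By \eqref{eq:linear} and concavity, the expectation of $\theta_0^\top g(\theta)$ is at least $P[w\{U_0(X,p_0)-U_0(X,\pi_\theta)\}]$, the weighted utility lost by using the candidate probabilities. In contrast, $\theta^\top g(\theta)\le\varepsilon$. Thus the expected residual vector separates a poor candidate from the truth, however far apart they are.

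\subsection{Solution Approach}

\begin{algorithm}[CBE]\label{alg}
Let $\delta:=\varepsilon/(4G)$ and $T:=\lfloor2D(D+1)\log(2B/\delta)\rfloor+1$. Begin with an empty list and with the ball of radius $2B$ about the origin as the current ellipsoid. Repeat the following steps $T$ times.
\begin{enumerate}
\item Round the center $c$ of the ellipsoid to a nearest point $\bar c$ of $(\delta/D)\mathbb Z^D$. Let $\theta$ be the Euclidean projection of $\bar c$ onto $\Theta$.
\item If $\|\theta-\bar c\|>2\delta$, set $a=\theta-\bar c$. Otherwise add $\theta$ to the list and set $a=g(\theta)$.
\item If $a=0$, leave the loop. Otherwise replace the ellipsoid by the ellipsoid of least volume containing its intersection with $\{z:a^\top(z-c)\ge0\}$.
\end{enumerate}
Return the first listed point $\hat\theta=(\hat\beta,\hat\omega)$ that minimizes $P_N\|Y-\pi_\theta\|^2$ over the list.
\end{algorithm}

Write $\ell_N:=\log(NKBD)$. The algorithm makes $T=O(D^2\ell_N)$ passes, each with one projection and at most $N$ forward solves. The next result holds for every data set.

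\begin{proposition}[Certificate]\label{prop:cert}
For every $\theta_*\in\Theta$, the list contains a point $\theta^\circ$ such that
\begin{equation}\label{eq:cert}
P_N\big[w\,(Y-\pi_{\theta^\circ})^\top\nabla U_{\theta_*}(X,\pi_{\theta^\circ})\big]\le2\varepsilon .
\end{equation}
All listed points belong to a nonrandom set $\Theta_N$ with $\log|\Theta_N|=O(D\ell_N)$.
\end{proposition}

\begin{proof}
By \eqref{eq:linear} and Lemma~\ref{lem:res}, it suffices to find a listed $\theta$ with $(\theta_*-\theta)^\top g(\theta)\le\varepsilon$. Suppose there is none. Then all $T$ cuts are made.

Fix $z$ with $\|z-\theta_*\|\le\delta$, and note that $\|c-\bar c\|\le\delta/2$. If $\theta$ is not listed, the projection inequality gives $a^\top(\theta_*-\bar c)\ge\|a\|^2$, so $a^\top(z-c)\ge\|a\|(\|a\|-3\delta/2)>0$. If $\theta$ is listed, then $\|\theta-c\|\le5\delta/2$, so $a^\top(z-c)>\varepsilon-7\delta G/2>0$. Every ellipsoid therefore contains the ball of radius $\delta$ about $\theta_*$.

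A central cut multiplies the volume by at most $e^{-1/(2(D+1))}$ (Gr\"otschel et al., 1988, Chapter~3). The last ellipsoid thus has smaller volume than that ball, a contradiction. Finally, each listed point is the projection of a lattice point of norm at most $2B$, and there are at most $(1+4BD/\delta)^D$ of these.
\end{proof}

The point $\theta^\circ$ depends on the comparator $\theta_*$, which is unknown. Selection by the Brier score avoids the need to identify it.

\section{Asymptotic Properties of Cutting-Plane Estimators}\label{sec:asym}

We first fix the law of $(X,Y)$ and allow the dictionary, $\mathcal W$, and $B$ to depend on $N$. The approximation error is $a_N:=\min_{\omega\in\mathcal W}\|\Lambda_\omega-\Lambda_0\|_\infty$.

\begin{theorem}[Consistency with a Fixed or Growing Dictionary]\label{thm:cons}
Assume (A1) and (A2).
\begin{enumerate}
\item If $a_N\to0$ and $D\ell_N/N\to0$, then $\E\|\pi_{\hat\theta}-p_0\|_P^2\to0$.
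\item Suppose that the dictionary, $\Theta$, and $B$ are fixed, that $\Lambda_0=\Lambda_{\omega_0}$ with $\omega_0\in\mathcal W$, and that $\theta_0=(\beta_0,\omega_0)$ is the only $\theta\in\Theta$ with $p_\theta=p_0$ almost surely. Then $\hat\theta\to\theta_0$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is in Section~\ref{ec:cons}.
\end{proof}

Under correct specification, the hypotheses of Theorem~5 of Lin et al.\ imply the identification condition in part~2, because any $\theta$ that reproduces $p_0$ solves their population bi-level problem. Part~2 reaches their conclusion without a global non-convex solve, an integrable envelope, or uniqueness of the inner solution at incorrect weights. Part~1 gives consistency for expanding dictionaries, which they leave open.

\begin{assumption}[Local Regularity]\label{as:local}
The dictionary, $\Theta$, and $B$ are fixed, the attributes are bounded, and $U_0=U_{\theta_0}$ with $\theta_0\in\ri\Theta$. Each $F_j$ is $C^3$ on $\ri\Delta$. At every $X$ in the support, $p_0(X)\in\ri\Delta$ and $\nabla^2\Lambda_0(p_0(X))$ is positive definite on $\one^\perp$. For every nonzero $v\in\operatorname{span}(\Theta-\Theta)$, we have $\|\Pi\nabla U_v(X,p_0)\|_P>0$.
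\end{assumption}

The last requirement is the joint excitation condition of Lin et al. Use orthonormal coordinates on the affine hull of $\Theta$, and let $\dot p_\theta$ be the Jacobian of $p_\theta$ in these coordinates. Define
\[
S_N(\theta):=P_N\big[\dot p_\theta^\top\diag(p_\theta)^{-1}(Y-p_\theta)\big],
\qquad
I_N(\theta):=P_N\big[\dot p_\theta^\top\diag(p_\theta)^{-1}\dot p_\theta\big].
\]
The Fisher information is $I_0:=\E I_N(\theta_0)$. Here and below, a correction step is set to zero if it is undefined.

\begin{theorem}[Joint Root-$N$ Rate and Efficiency]\label{thm:param}
Under Assumption~\ref{as:local}, $\hat\theta-\theta_0=O_p(N^{-1/2})$. The estimator $\tilde\theta:=\hat\theta+I_N(\hat\theta)^{-1}S_N(\hat\theta)$ satisfies
\[
\sqrt N(\tilde\theta-\theta_0)\xrightarrow{d}\mathcal N(0,I_0^{-1}).
\]
\end{theorem}

\begin{proof}
The proof is in Section~\ref{ec:param}.
\end{proof}

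The scoring step is the classical one-step construction (van der Vaart, 1998, Section~5.7). CBE supplies the computable root-$N$ starting point that it needs.

\section{Learning Perturbation Geometry beyond a Fixed Dictionary}\label{sec:np}

\subsection{Formulation}

Let $\cS$ be a known family of nonempty proper subsets of the alternatives that contains all singletons. Write $\one_S$ for the indicator vector of $S$ and $q_S:=\one_S^\top q$. We consider perturbations
\begin{equation}\label{eq:nest}
\Lambda(q)=\sum_{S\in\cS}\Phi_S(q_S),\qquad \Phi_S\text{ convex on }[0,1],\quad\Phi_S(0)=0 .
\end{equation}
Additive and tree-structured perturbations are special cases. Nests may overlap and nest functions may vanish, so $\cS$ only needs to be a list of candidates that contains the true nests.

For an integer $R\ge1$, we use the dictionary
\begin{equation}\label{eq:bern}
F_{S,k}(q):=\int_0^{q_S}\Pr\{\operatorname{Bin}(R,u)\ge k\}\,du,\qquad S\in\cS,\quad 0\le k\le R .
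\end{equation}
Its elements are convex polynomials with values in $[0,1]$. Put $c_{S,k}:=\omega_{S,0}+\dots+\omega_{S,k}$. The marginal penalty of $\Lambda_\omega$ at $S$ is then $\Phi_S'(u)=\E\,c_{S,\operatorname{Bin}(R,u)}$, the Bernstein polynomial with coefficients $c_{S,k}$.

\begin{corollary}[Consistency for Arbitrary Convex Primitives]
Use \eqref{eq:bern} with $R=\lceil\sqrt N\rceil$, the constraints $|\omega_{S,0}|\le N$ and $N^{-2}\le\omega_{S,k}\le N$ for $k\ge1$, and a radius $B=O(N^2)$. Then $\E\|\pi_{\hat\theta}-p_0\|_P^2\to0$ for every attribute distribution and every continuous strictly convex $\Lambda_0$ of the form \eqref{eq:nest} with continuous primitives.
\end{corollary}

\begin{proof}
The Bernstein polynomial of degree $R+1$ of $\Phi_S$ converges uniformly to $\Phi_S$. Its derivative has coefficients $(R+1)\{\Phi_S(\frac{k+1}{R+1})-\Phi_S(\frac k{R+1})\}$, which are nondecreasing in $k$ and are $O(R)$. Adding $N^{-2}$ to each increment gives feasible weights for large $N$ and changes the primitive by at most $R/N^2$. Hence $a_N\to0$, and Theorem~\ref{thm:cons} applies.
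\end{proof}

\subsection{The Minimax Rate}

\begin{definition}[Smooth Nested Perturbations]\label{def:class}
For an integer $s\ge1$ and $L>1$, the class $\mathcal L_s(L)$ consists of the perturbations \eqref{eq:nest} with $\Phi_S\in C^{s+1}[0,1]$ and
\[
|\Phi_S^{(j)}|\le L\quad(1\le j\le s+1),\qquad \Phi_S''\ge m_S .
\]
Here $m_S=1$ for singletons and $m_S=0$ otherwise.
\end{definition}

The value $1$ is a choice of utility units. The class contains Sparsemax. With bounded attributes, it also generates the probabilities of MNL and nested logit for suitable $L$. Those probabilities stay away from zero, so the entropic primitives can be smoothed near zero without changing them.

Let $N\ge s$ and take $R=N$ in \eqref{eq:bern}. With $\partial$ denoting the forward difference in $k$, let $\mathcal W$ be the polytope
\begin{equation}\label{eq:poly}
|\partial^jc_{S,k}|\le LN^{-j}\quad(0\le j\le s,\ 0\le k\le N-j),\qquad
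\partial c_{S,k}\ge m_S/N\quad(0\le k<N).
\end{equation}
Let $B_0\ge1$ bound the norm on $\mathcal B$. Since $\|\omega\|_1\le2L|\cS|$, we can take $B=B_0+2L|\cS|$.

\begin{theorem}[Minimax Estimation in Polynomial Time]\label{thm:rate}
Suppose that the attributes are bounded and $\Lambda_0\in\mathcal L_s(L)$. Run CBE with \eqref{eq:bern} and \eqref{eq:poly}.
\begin{enumerate}
\item The estimate $\Lambda_{\hat\omega}$ belongs to $\mathcal L_s(L)$. For a constant $C_s$ depending only on $s$,
\[
\E\|p_{\hat\theta}-p_0\|_P^2\le C_s\,L^2|\cS|^4\left(\frac{dKB_0+L|\cS|^3}{N}\right)^{2s/(2s+1)} .
\]
\item The estimator, including all forward solves, can be computed with a number of real arithmetic operations and projections onto $\Theta$ that is polynomial in $N$, $d$, $|\cS|$, $L$, and $\log B_0$. If $\mathcal B$ is a polytope, each projection is a convex quadratic program.
\item If $\mathcal B\ne\{0\}$, there is a bounded attribute distribution and a constant $c>0$, both independent of $N$, for which every estimator $\check p$ satisfies
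\[
\sup_{\beta_0\in\mathcal B,\ \Lambda_0\in\mathcal L_s(L)}\E\|\check p-p_0\|_P^2\ge cN^{-2s/(2s+1)} .
\]
The bound already holds for one known $\beta_0$ and additive perturbations with a common leaf function.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is in Section~\ref{ec:rate}.
\end{proof}

A tree has $|\cS|<2K$, so the risk constant and the cost are polynomial in the number of alternatives. With $s=1$, the rate is $N^{-2/3}$ for every $K$. Part~1 requires neither an attribute density nor identification of the parameters, and it permits zero probabilities.

\subsection{Efficient Estimation of the Utility Parameters}

Now fix $K$, $d\ge2$, and $\cS$. Normalize the scale by holding the first coordinate of $\beta$ at a known nonzero value throughout $\mathcal B$. Let $\gamma$ collect the remaining coordinates and $Z$ the corresponding columns of $X$. Using the Moore--Penrose inverse, define
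\begin{equation}\label{eq:HW}
H_0:=\{\Pi\nabla^2\Lambda_0(p_0)\Pi\}^+,\qquad W_0:=H_0\diag(p_0)^{-1}H_0 .
\end{equation}
Let $\mathcal M$ be the space of vector fields $q\mapsto\sum_{S\in\cS}f_S(q_S)\one_S$ with Lipschitz $f_S$. These fields are the directions in which the marginal perturbation can move.

\begin{assumption}[Regular Design]\label{as:design}
The attributes are bounded, $\Lambda_0\in\mathcal L_2(L)$, and the following hold.
\begin{enumerate}
\item The vector $p_0(X)$ is distributed on a Lipschitz domain $\mathcal Q$ of the plane $\one^\top q=1$, with density bounded above and away from zero. The closure of $\mathcal Q$ lies in $\ri\Delta$.
\item There is a matrix field $M_0$ with columns in $\mathcal M$ such that $\tilde Z:=Z-M_0(p_0)$ satisfies $P[\tilde Z^\top W_0\,m(p_0)]=0$ for all $m\in\mathcal M$.
\item The matrix $I_*:=P[\tilde Z^\top W_0\tilde Z]$ is nonsingular.
\end{enumerate}
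\end{assumption}

Condition~2 asks that the weighted projection of $Z$ on the nuisance directions be Lipschitz. For example, it holds with $M_0=0$ when $\E[Z\mid p_0(X)]=0$. Condition~3 is the nonparametric counterpart of joint excitation.

We use cross-fitting, as in Schick (1986) and Chernozhukov et al.\ (2018). Take $N$ even and split the sample in half. On one half, run the estimator of Theorem~\ref{thm:rate} with $s=2$. This gives $\hat\gamma$, $\hat\Lambda$, and $\hat p=p_{\hat\theta}$, together with the plug-in versions $\hat H$ and $\hat W$ of \eqref{eq:HW}. Let $P_n$ be the average over the other half, and choose $\hat M$ to minimize
\[
P_n\operatorname{tr}\big[\{Z-M(\hat p)\}^\top\hat W\{Z-M(\hat p)\}\big].
\]
The columns of $M$ range over $\mathcal M$, with the supremum norm and Lipschitz constant of each $f_S$ at most $\log N$. This is a convex quadratic program in the values of the $f_S$ at the sample points. Set
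\[
\hat A:=\diag(\hat p)^{-1}\hat H\{Z-\hat M(\hat p)\},\qquad
\hat I:=P_n[\hat A^\top\diag(\hat p)\hat A],
\]
and form $\hat\gamma+\hat I^{-1}P_n[\hat A^\top(Y-\hat p)]$. Exchange the halves, and let $\tilde\gamma$ be the average of the two results.

\begin{theorem}[Semiparametric Efficiency]\label{thm:semi}
Under Assumption~\ref{as:design}, $\hat I\to I_*$ in probability and
\[
\sqrt N(\tilde\gamma-\gamma_0)\xrightarrow{d}\mathcal N(0,I_*^{-1}).
\]
If $\gamma_0$ is interior to its parameter set and the inequalities in Definition~\ref{def:class} are strict at $\Lambda_0$, then $I_*^{-1}$ is the semiparametric efficiency bound.
\end{theorem}

\begin{proof}
The proof is in Section~\ref{ec:semi}.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

Joint estimation of a PUM does not require the global solution of a non-convex problem. The residual cuts produce a short list of models, and the listed model with the best Brier score is consistent for growing dictionaries and minimax optimal for smooth nested perturbations. It also provides the starting point for efficient inference.

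Several questions remain. All of our statistical results assume that the data follow a PUM, so they do not replace the pseudo-true limit of PBE under misspecification. The minimax rate uses known smoothness and curvature bounds, and our lower bound establishes sharpness only in $N$. Searching over every possible nest makes $|\cS|$ exponential in $K$. Finally, we have not optimized the degree of the polynomial running time, and we report no numerical experiments.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Adams, R., and Fournier, J. (2003). \emph{Sobolev Spaces}, 2nd ed. Academic Press.

Agarwal, A., Kakade, S., Karampatziakis, N., Song, L., and Valiant, G. (2014). Least squares revisited: Scalable approaches for multi-class prediction. \emph{ICML}. arXiv:1310.1949.

Blondel, M., Martins, A., and Niculae, V. (2020). Learning with Fenchel--Young losses. \emph{JMLR}, 21.

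Chernozhukov, V., et al.\ (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21.

Fudenberg, D., Iijima, R., and Strzalecki, T. (2015). Stochastic choice and revealed perturbed utility. \emph{Econometrica}, 83.

Gopalan, P., Hu, L., Kim, M., Reingold, O., and Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. \emph{ITCS}. arXiv:2210.08649.

Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

Hu, L., Tian, K., and Yang, C. (2024). Omnipredicting single-index models with multi-index models. arXiv:2411.13083.

Hu, L., Tian, K., and Yang, C. (2026). Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577.

Jaggi, M. (2013). Revisiting Frank--Wolfe: Projection-free sparse convex optimization. \emph{ICML}.

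Kakade, S., Kalai, A., Kanade, V., and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}. arXiv:1104.2018.

Kalai, A., and Sastry, R. (2009). The Isotron algorithm: High-dimensional isotonic regression. \emph{COLT}.

Klein, R., and Spady, R. (1993). An efficient semiparametric estimator for binary response models. \emph{Econometrica}, 61.

Lee, L.-F. (1995). Semiparametric maximum likelihood estimation of polychotomous and sequential choice models. \emph{Journal of Econometrics}, 65.

Lin, X., Yin, Y., and Liu, T. (2026). Fenchel--Young estimators of perturbed utility models. arXiv:2602.21376.

McFadden, D. (1974). Conditional logit analysis of qualitative choice behavior. In \emph{Frontiers in Econometrics}. Academic Press.

McFadden, D., and Fosgerau, M. (2012). A theory of the perturbed consumer with general budgets. NBER working paper.

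Nemirovski, A., Onn, S., and Rothblum, U. (2010). Accuracy certificates for computational problems with convex structure. \emph{Mathematics of Operations Research}, 35.

Papadimitriou, C., and Roughgarden, T. (2008). Computing correlated equilibria in multi-player games. \emph{Journal of the ACM}, 55.

Pham, H. G., and Mai, T. (2026). Globally optimal estimation of nested logit models. arXiv:2610.25038.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Annals of Statistics}, 14.

Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van der Vaart, A. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A., and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Yao, R., Liu, X., Fosgerau, M., and Zhang, K. (2024). A perturbed utility model with semi-nonparametric perturbation function. Extended abstract, TRC-30.

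\endgroup

\newpage
\setcounter{section}{0}\renewcommand{\thesection}{EC.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{EC-\arabic{equation}}
\begin{center}\Large Electronic Companion\end{center}

\section{Proofs}

We use four standard facts (van der Vaart and Wellner, 1996, Sections~2.2 and~2.7). The constant $C$ may change from line to line.
\begin{itemize}
\item[(F1)] \emph{Hoeffding.} For $k$ functions bounded by $b$ in absolute value, $\E\max_f|(P_N-P)f|\le Cb\sqrt{\log(2k)/N}$.
\item[(F2)] \emph{Bernstein.} If $|f|\le b$, then $|(P_N-P)f|\le\|f\|_P\sqrt{2x/N}+Cbx/N$ with probability at least $1-2e^{-x}$.
\item[(F3)] \emph{Dudley.} For a class with supremum-norm covering numbers $\mathsf N(u)$,
\[
\E\sup_{\|f-f'\|_\infty\le r}|(P_N-P)(f-f')|\le CN^{-1/2}\int_0^r\sqrt{\log\mathsf N(u/2)}\,du .
\]
\item[(F4)] \emph{Kolmogorov--Tikhomirov.} The functions on $[0,1]$ whose derivatives of orders $0,\dots,s$ are bounded by $L$ satisfy $\log\mathsf N(u)\le C_s(L/u)^{1/s}$. For $s=1$, this includes functions with supremum norm and Lipschitz constant at most $L$.
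\end{itemize}

\subsection{Proof of Theorem~\ref{thm:cons}}\label{ec:cons}

Let $\omega_*$ attain $a_N$ and put $\theta_*=(\beta_0,\omega_*)$. When the true model lies in $\Theta$, take $\theta_*=\theta_0$. Let $\theta^\circ$ be the first listed point satisfying \eqref{eq:cert}. Set
\[
M:=\|\beta_0\|+\|\Lambda_0\|_\infty+1,\qquad \tau:=\{N/(D\ell_N)\}^{1/4}\to\infty .
\]
Take $N$ large enough that $a_N\le1$ and $\tau>4M$. Then $w|U_0|$ and $w|U_{\theta_*}|$ are at most $M$. Define
\[
\Gamma(X,q):=w\{U_0(X,p_0)-U_0(X,q)\}\in[0,2M],\qquad
\mu(r):=\|\beta_0\|r+\sup_{\|q-q'\|_1\le r}|\Lambda_0(q)-\Lambda_0(q')| .
\]
By uniform continuity, $\mu(r)\to0$ as $r\to0$.

\emph{Step 1: Truncation.} Fix $X$ and $\theta$. Write $\pi=\pi_\theta(X)$ and $\xi_i=w(e_i-\pi)^\top\nabla U_{\theta_*}(X,\pi)$. Concavity gives
\begin{equation}\label{eq:conc}
q^\top\xi\ge w\{U_{\theta_*}(X,q)-U_{\theta_*}(X,\pi)\}\qquad(q\in\Delta).
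\end{equation}
In particular, $\xi_i\ge-2M$. Put $\bar\xi_i=\min\{\xi_i,\tau\}$. We claim that
\begin{equation}\label{eq:trunc}
p_0^\top\bar\xi\ge\Gamma(X,\pi)-2a_N-\mu(8M/\tau).
\end{equation}
Let $\alpha$ be the $p_0$-probability of $\{i:\xi_i>\tau\}$. If $\alpha\ge4M/\tau$, then $p_0^\top\bar\xi\ge\alpha\tau-2M\ge2M$, and the claim holds. Otherwise let $q$ be $p_0$ conditioned on $\{i:\xi_i\le\tau\}$. Then $\|q-p_0\|_1=2\alpha\le8M/\tau$ and
\[
p_0^\top\bar\xi=(1-\alpha)q^\top\xi+\alpha\tau\ge q^\top\xi .
\]
In the right side of \eqref{eq:conc}, replacing $U_{\theta_*}$ by $U_0$ costs at most $2a_N$, and then replacing $q$ by $p_0$ costs at most $\mu(8M/\tau)$. This proves \eqref{eq:trunc}.

\emph{Step 2: The certified point.} At $\theta^\circ$ we have $P_NY^\top\bar\xi\le P_NY^\top\xi\le2\varepsilon$. Apply (F1) to the functions $Y^\top\bar\xi$ indexed by $\Theta_N$, which are bounded by $\tau$. Together with \eqref{eq:trunc}, this gives
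\[
\E\,P\Gamma(X,\pi_{\theta^\circ})\le2\varepsilon+2a_N+\mu(8M/\tau)+C\tau\sqrt{D\ell_N/N}\to0 .
\]
For $r>0$, let $\Gamma_r(X)$ be the infimum of $\Gamma(X,q)$ over $q\in\Delta$ with $\|q-p_0(X)\|\ge r$. It is strictly positive, by compactness and uniqueness of the maximizer. For every $t>0$, Markov's inequality yields
\[
\|\pi_{\theta^\circ}-p_0\|_P^2\le r^2+2\Pr\{\Gamma_r(X)\le t\}+2t^{-1}P\Gamma(X,\pi_{\theta^\circ}).
\]
Take expectations, and let $N\to\infty$, then $t\to0$, then $r\to0$. We obtain $\E\|\pi_{\theta^\circ}-p_0\|_P^2\to0$.

\emph{Step 3: Selection.} For any predictor $\pi$, we have $P\|Y-\pi\|^2=P\|Y-p_0\|^2+\|\pi-p_0\|_P^2$. The definition of $\hat\theta$ and (F1) therefore give
\[
\E\|\pi_{\hat\theta}-p_0\|_P^2\le\E\|\pi_{\theta^\circ}-p_0\|_P^2+C\sqrt{D\ell_N/N}.
\]
This proves part~1.

\emph{Step 4: Parameters.} In the setting of part~2, fix $r>0$. We claim that $\|\pi_\theta-p_0\|_P$ is bounded away from zero, uniformly over $\|\theta-\theta_0\|\ge r$ and large $N$. If not, then along a subsequence $\theta_N\to\theta\ne\theta_0$ and $\|\pi_{\theta_N}-p_0\|_P\to0$. By Lemma~\ref{lem:res} and concavity, $\pi_{\theta_N}(X)$ maximizes $U_{\theta_N}(X,\cdot)$ to within $\varepsilon/w(X)$. It therefore converges to the unique maximizer $p_\theta(X)$. Bounded convergence gives $p_\theta=p_0$ almost surely, a contradiction. Hence both $\hat\theta$ and $\theta^\circ$ converge to $\theta_0$ in probability. \qed

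\subsection{Proof of Theorem~\ref{thm:param}}\label{ec:param}

If $p_\theta=p_0$ almost surely, subtracting the interior first-order conditions gives $\Pi\nabla U_{\theta-\theta_0}(X,p_0)=0$, so $\theta=\theta_0$. This is the identification argument of Lin et al. By Section~\ref{ec:cons}, both $\hat\theta$ and the certified point $\theta^\circ$ for $\theta_*=\theta_0$ are consistent.

The map $(\theta,X)\mapsto p_\theta(X)$ is continuous, and the support of $X$ is compact. Apply the implicit function theorem to $\Pi\nabla U_\theta(X,q)=0$. On a compact convex neighborhood $\mathcal U$ of $\theta_0$, the probabilities $p_\theta(X)$ stay in a compact subset of $\ri\Delta$ and have jointly continuous derivatives in $\theta$ up to order two. Moreover, $U_\theta(X,\cdot)$ is uniformly strongly concave within a fixed distance of $p_\theta(X)$. Since $\pi_\theta$ is $\varepsilon$-optimal, concavity gives $\|\pi_\theta-p_\theta\|=O(\sqrt\varepsilon)=O(1/N)$, uniformly on $\mathcal U$ and the support.

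With $H_0$ as in \eqref{eq:HW}, the derivative in direction $v$ is $\dot p_{\theta_0}v=H_0\nabla U_v(X,p_0)$. Joint excitation thus implies that $I_0$ is positive definite and, after shrinking $\mathcal U$, that $\|p_\theta-p_0\|_P\asymp\|\theta-\theta_0\|$.

Define
\[
f_\theta:=(Y-p_\theta)^\top\{\nabla\Lambda_0(p_0)-\nabla\Lambda_0(p_\theta)\},\qquad
b_\theta:=\|Y-p_\theta\|^2-\|Y-p_0\|^2 .
\]
Both are $C^2$ in $\theta$ and vanish at $\theta_0$. For small $\mathcal U$, we have $Pf_\theta\asymp Pb_\theta\asymp\|\theta-\theta_0\|^2$. Expand $(P_N-P)f_\theta$ and $(P_N-P)b_\theta$ to second order, using the central limit theorem for the gradients and the uniform law of large numbers for the Hessians. Uniformly on $\mathcal U$, both are bounded in absolute value by
\[
O_p(N^{-1/2})\|\theta-\theta_0\|+o_p(1)\|\theta-\theta_0\|^2 .
\]
Since $\Pi X\beta_0=\Pi\nabla\Lambda_0(p_0)$, inequality \eqref{eq:cert} gives $P_Nf_{\theta^\circ}\le C/N$ whenever $\theta^\circ\in\mathcal U$. Hence $\theta^\circ-\theta_0=O_p(N^{-1/2})$. Selection then gives $P_Nb_{\hat\theta}\le P_Nb_{\theta^\circ}+C/N=O_p(1/N)$ with probability tending to one. Hence $\hat\theta-\theta_0=O_p(N^{-1/2})$.

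The Jacobian of $S_N$ converges uniformly on $\mathcal U$ to a continuous limit that equals $-I_0$ at $\theta_0$. Likewise $I_N(\hat\theta)\to I_0$ in probability. Thus
\[
S_N(\hat\theta)=S_N(\theta_0)-I_0(\hat\theta-\theta_0)+o_p(N^{-1/2}),
\]
and $\tilde\theta-\theta_0=I_0^{-1}S_N(\theta_0)+o_p(N^{-1/2})$. The summands of $S_N(\theta_0)$ have mean zero, and their covariance is $I_0$ because $\one^\top\dot p_{\theta_0}=0$. The central limit theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{ec:rate}

We begin with a standard localization argument, in the form needed here.

\begin{lemma}\label{lem:loc}
Let $\mathcal P$ be a class of measurable maps from attributes to $\Delta$. Suppose that for each $u>0$ it contains a supremum-norm $u$-net of log-cardinality at most $\nu u^{-1/s}$, where $1\le\nu\le N$. Put $\rho=(\nu/N)^{s/(2s+1)}$. Let $f(X,Y,q)$ be $1$-Lipschitz in $q$ and zero at $q=p_0(X)$, and write $f_p=f(X,Y,p(X))$. For each $a\in(0,1]$, there is a random variable $\zeta\ge0$ with $\E\zeta\le C\rho^2/a$ such that
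\[
|(P_N-P)f_p|\le a\|p-p_0\|_P^2+\zeta\qquad\text{for all }p\in\mathcal P .
\]
\end{lemma}

\begin{proof}
Take a $\rho$-net. Its log-cardinality is at most $\nu\rho^{-1/s}=N\rho^2$, and $N\rho^2\ge1$. For a net point $p'$, we have $|f_{p'}|\le\|p'-p_0\|\le\sqrt2$. By (F2), with probability at least $1-2e^{-x}$,
\[
|(P_N-P)f_{p'}|\le\tfrac a2\|p'-p_0\|_P^2+Cx/(aN).
\]
Take a union bound and integrate the tail. The inequality then holds on the whole net with the last term replaced by some $\zeta_1\ge0$ satisfying $\E\zeta_1\le C\rho^2/a$.

Let $\zeta_2$ be the supremum of $|(P_N-P)(f_p-f_{p'})|$ over $\|p-p'\|_\infty\le\rho$. By (F3),
\[
\E\zeta_2\le C\sqrt{\nu/N}\,\rho^{1-1/(2s)}=C\rho^2 .
\]
For the net point $p'$ nearest to $p$, we have $\frac12\|p'-p_0\|_P^2\le\|p-p_0\|_P^2+\rho^2$. The claim follows with $\zeta=\zeta_1+\zeta_2+\rho^2$.
\end{proof}

\emph{Step 1: The dictionary.} Put $\bar L=L|\cS|^2$. Since $K\le|\cS|$, every $\Lambda\in\mathcal L_s(L)$ satisfies $\|\nabla\Lambda\|\le\bar L$ and $I\preceq\nabla^2\Lambda\preceq\bar LI$.

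The $j$th derivative of a Bernstein polynomial of degree $N$ is $N!/(N-j)!$ times a weighted average of the $j$th differences of its coefficients. Thus \eqref{eq:poly} implies $\Lambda_\omega\in\mathcal L_s(L)$ for every $\omega\in\mathcal W$.

Let $\Phi_{0,S}$ be the true primitives. By the mean value theorem for differences, the coefficients $c_{S,k}=\Phi_{0,S}'(k/N)$ satisfy \eqref{eq:poly}. Their Bernstein polynomial differs from $\Phi_{0,S}'(u)$ by at most $L\,\E|\operatorname{Bin}(N,u)/N-u|\le L/(2\sqrt N)$. Call the resulting weights $\omega_*$, and put $\Lambda_*=\Lambda_{\omega_*}$ and $\theta_*=(\beta_0,\omega_*)$. Then
\begin{equation}\label{eq:approx}
\sup_{q\in\Delta}\|\nabla\Lambda_*(q)-\nabla\Lambda_0(q)\|\le\bar L/\sqrt N .
\end{equation}

\emph{Step 2: Stability and entropy.} Strong concavity and optimality of $p_\theta$ give
\begin{equation}\label{eq:stab}
\|p_\theta-q\|^2\le(p_\theta-q)^\top\nabla U_\theta(X,q)\qquad(q\in\Delta).
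\end{equation}
With $q=\pi_\theta$, Lemma~\ref{lem:res} gives $\|\pi_\theta-p_\theta\|\le1/N$. Next take $q=p_{\bar\theta}$ for another $\bar\theta\in\Theta$, with primitives $\bar\Phi_S$. Since $(p_\theta-q)^\top\nabla U_{\bar\theta}(X,q)\le0$,
\[
\|p_\theta-p_{\bar\theta}\|\le\|\nabla U_\theta(X,q)-\nabla U_{\bar\theta}(X,q)\|
\le\sqrt K\Big(\|\beta-\bar\beta\|+\sum_S\|\Phi_S'-\bar\Phi_S'\|_\infty\Big).
\]
By (F4), the class $\mathcal P=\{p_\theta:\theta\in\Theta\}$ therefore contains $u$-nets of log-cardinality at most
\[
d\log(1+CB_0\sqrt K/u)+C_s|\cS|(\bar L/u)^{1/s}\le\nu u^{-1/s},
\qquad \nu:=C_s(dKB_0+L|\cS|^3).
\]
Here we used $\log(1+x)\le sx^{1/s}$ and enlarged $C_s$. If $\nu>N$, the risk bound is trivial because the risk is at most $2$. Otherwise let $\rho$ be as in Lemma~\ref{lem:loc}.

\emph{Step 3: The certified point.} Let $\theta^\circ$ satisfy \eqref{eq:cert} for $\theta_*$, and put $r_0=\nabla U_0(X,p_0)$. Optimality gives $(q-p_0)^\top r_0\le0$ for all $q\in\Delta$. The nonpositive variable $(Y-p_0)^\top r_0$ has conditional mean zero, so it vanishes almost surely. Hence $(Y-q)^\top r_0\ge0$ for all $q\in\Delta$, even when $p_0$ has zero coordinates. It follows that
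\[
(Y-q)^\top\nabla U_{\theta_*}(X,q)\ge\psi_q:=(Y-q)^\top\{\nabla\Lambda_0(p_0)-\nabla\Lambda_*(q)\}.
\]
The function $\psi_q$ is $4\bar L$-Lipschitz in $q$. Writing $p^\circ=p_{\theta^\circ}$, we obtain
\[
P_N\psi_{p^\circ}\le2\varepsilon+4\bar L/N .
\]
For each $p\in\mathcal P$, strong convexity of $\Lambda_0$ and \eqref{eq:approx} give
\[
P\psi_p\ge\|p-p_0\|_P^2-\bar LN^{-1/2}\|p-p_0\|_P\ge\tfrac34\|p-p_0\|_P^2-\bar L^2/N .
\]
Lemma~\ref{lem:loc}, with $f=(\psi_q-\psi_{p_0})/(4\bar L)$ and $a=1/(16\bar L)$, gives
\[
|(P_N-P)\psi_p|\le\tfrac14\|p-p_0\|_P^2+4\bar L\zeta+|(P_N-P)\psi_{p_0}| .
\]
By \eqref{eq:approx}, $|\psi_{p_0}|\le\sqrt2\bar L/\sqrt N$, so the last term has expectation at most $2\bar L/N$. Combining the last three displays and using $\rho^2\ge1/N$ yields $\E\|p^\circ-p_0\|_P^2\le C\bar L^2\rho^2$.

\emph{Step 4: Selection.} The function $b_q=\|Y-q\|^2-\|Y-p_0\|^2$ is $3$-Lipschitz in $q$, and $Pb_p=\|p-p_0\|_P^2$. Selection gives $P_Nb_{p_{\hat\theta}}\le P_Nb_{p^\circ}+6/N$. Lemma~\ref{lem:loc}, with $f=b_q/3$ and $a=1/6$, then gives
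\[
\tfrac12\|p_{\hat\theta}-p_0\|_P^2\le\tfrac32\|p^\circ-p_0\|_P^2+6\zeta'+6/N,\qquad \E\zeta'\le C\rho^2 .
\]
The risk is thus at most $C\bar L^2\rho^2$, which proves part~1.

\emph{Step 5: Computation.} We have $D=d+|\cS|(N+1)$, and there are $O(D^2\ell_N)$ iterations. An ellipsoid update takes $O(D^2)$ operations, counting square roots and rounding as operations. The left side of \eqref{eq:solver} is the Frank--Wolfe gap. For an objective with $\bar L$-Lipschitz gradient on a simplex, the Frank--Wolfe method reaches a gap of $\varepsilon/4$ within $O(\bar L/\varepsilon)$ steps (Jaggi, 2013, Theorem~2). Each step evaluates $|\cS|$ polynomials of degree $N$ and compares $K$ numbers. This proves part~2.

\emph{Step 6: The lower bound.} Constants in this step may depend on everything except $N$. Fix a nonzero $\beta_0\in\mathcal B$, and set
\[
b=\frac{1+L}2,\qquad \lambda=\frac{bK}{K-1},\qquad r=\min\Big\{\frac14,\frac{\|\beta_0\|}\lambda\Big\}.
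\]
Let $V$ be uniform on $[0,\lambda r]$. Take $x_1=V\beta_0/\|\beta_0\|^2$ and $x_i=0$ for $i>1$. The attributes are bounded, and $X\beta_0=Ve_1$.

Fix a nonzero smooth function $\chi$ with compact support in $(0,1)$, and let $k_N=\lceil N^{1/(2s+1)}\rceil$. For $\sigma\in\{0,1\}^{k_N}$, put
\[
\chi_\sigma(u)=\eta k_N^{-s}\sum_{k=1}^{k_N}\sigma_k\,\chi\big(k_N(u-1/K)/r-k+1\big).
\]
Choose $\eta>0$, independently of $N$, so that the derivatives of $\chi_\sigma$ of orders $0,\dots,s$ are bounded by $\min\{1,L-1\}/2$. Let $h_\sigma(0)=0$ and $h_\sigma'(u)=bu+\chi_\sigma(u)$. Then $\sum_ih_\sigma(q_i)$ belongs to $\mathcal L_s(L)$.

Because $\chi_\sigma$ vanishes on $[0,1/K]$, the first-order conditions are solved by $p=(u,\frac{1-u}{K-1},\dots,\frac{1-u}{K-1})$, where $u\in[1/K,1/K+r]$ satisfies
\[
\lambda(u-1/K)+\chi_\sigma(u)=V .
\]
The left side has slope in $[\lambda/2,2\lambda]$. It maps the $k$th of $k_N$ equal cells of $[1/K,1/K+r]$ onto the $k$th cell of $[0,\lambda r]$. On that cell, $p$ depends on $\sigma$ only through $\sigma_k$. The solutions $u_0$ and $u_1$ for $\sigma_k=0$ and $\sigma_k=1$ differ by $\lambda^{-1}$ times the $k$th bump evaluated at $u_1$. Changing variables from $V$ to $u_1$ shows that flipping $\sigma_k$ changes $p$ by an amount of exact order $k_N^{-2s-1}$ in squared $\|\cdot\|_P$-norm.

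All probabilities are at least $1/(4K)$. Bounding Kullback--Leibler divergence by $\chi^2$-divergence, the sample laws of neighboring $\sigma$ have divergence $O(Nk_N^{-2s-1})=O(1)$. Assouad's lemma (Tsybakov, 2009, Theorem~2.12) states that, when neighboring divergences are bounded, every estimator of $\sigma$ has worst-case expected Hamming error at least a constant times $k_N$. Given $\check p$, estimate $\sigma_k$ by the nearer of the two candidates on the $k$th cell. Each error contributes at least a constant times $k_N^{-2s-1}$ to $\|\check p-p_0\|_P^2$. The minimax risk is therefore at least a constant times $k_N^{-2s}$, which proves part~3. \qed

\subsection{Proof of Theorem~\ref{thm:semi}}\label{ec:semi}

Consider one ordering of the two halves. Put $\rho=N^{-2/5}$, so that $\|\hat p-p_0\|_P=O_p(\rho)$ by Theorem~\ref{thm:rate}. Let $\|\cdot\|_n$ be the empirical norm on the second half, and define $A_0=\diag(p_0)^{-1}H_0\tilde Z$. This matrix is bounded.

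\emph{Step 1: First-stage rates.} Define
\[
v=\Pi(\nabla\hat\Lambda-\nabla\Lambda_0),\qquad
e=\Pi\nabla U_{\hat\theta}(X,p_0)=\Pi Z(\hat\gamma-\gamma_0)-v(p_0).
\]
By \eqref{eq:stab}, $\|\hat p-p_0\|\le\|e\|$. Conversely, $\|e\|\le C\|\hat p-p_0\|$. Indeed, if $\hat p$ is interior, then
\begin{equation}\label{eq:e}
e=\Pi\{\nabla\hat\Lambda(\hat p)-\nabla\hat\Lambda(p_0)\}.
\end{equation}
If $\hat p$ is on the boundary, then $\|\hat p-p_0\|$ is bounded below while $e$ is bounded. Thus $\|e\|_P=O_p(\rho)$.

Now $e=\Pi\{\tilde Z(\hat\gamma-\gamma_0)+m(p_0)\}$ for some $m\in\mathcal M$. The orthogonality in Assumption~\ref{as:design} gives
\begin{equation}\label{eq:orth}
P[A_0^\top H_0e]=P[\tilde Z^\top W_0e]=I_*(\hat\gamma-\gamma_0).
\end{equation}
Hence $\hat\gamma-\gamma_0=O_p(\rho)$, and then $\|v\|_{L^2(\mathcal Q)}=O_p(\rho)$ by the density bound.

The derivatives of $v$ along the plane $\one^\top q=1$ are uniformly bounded up to order two. On a Lipschitz domain, $\|\nabla v\|_{L^2}^2\le C\|v\|_{L^2}\|v\|_{W^{2,2}}$ (Adams and Fournier, 2003, Theorem~5.2). Therefore $\|\nabla v(p_0)\|_P=O_p(\rho^{1/2})$.

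By the Arzel\`a--Ascoli theorem, $L^2$ convergence of these equi-Lipschitz fields also implies $\sup_{\mathcal Q}\|v\|=o_p(1)$. The essential supremum of $\|\hat p-p_0\|$ is thus $o_p(1)$. We may work on an event, determined by the first half and of probability tending to one, on which $\hat p$ stays in a fixed compact subset of $\ri\Delta$.

The Hessians have eigenvalues in $[1,\bar L]$ and are uniformly Lipschitz. Consequently,
\begin{equation}\label{eq:H}
\|\hat H-H_0\|+\|\hat W-W_0\|\le C\{\|\nabla v(p_0)\|+\|\hat p-p_0\|\}.
\end{equation}
A Taylor expansion of \eqref{eq:e} gives
\[
\|H_0e-(\hat p-p_0)\|\le C\{\|\nabla v(p_0)\|+\|\hat p-p_0\|\}\,\|\hat p-p_0\| .
\]
By \eqref{eq:orth} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:drift}
P[A_0^\top(\hat p-p_0)]=I_*(\hat\gamma-\gamma_0)+O_p(\rho^{3/2}).
\end{equation}
Conditionally on the first half, Markov's inequality transfers the $\|\cdot\|_P$ rates above to $\|\cdot\|_n$.

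\emph{Step 2: The estimated projection.} For large $N$, $M_0$ is feasible in the least-squares problem, which separates by columns. Let $z$, $\tilde z$, $m_0$, and $\hat m$ be corresponding columns of $Z$, $\tilde Z$, $M_0$, and $\hat M$, and put $m=\hat m-m_0$. Since $\hat W\succeq\bar L^{-2}\Pi$, first-order optimality gives
\begin{align*}
\bar L^{-2}\|\Pi m(\hat p)\|_n^2
&\le P_n\big[\{z-m_0(\hat p)\}^\top\hat Wm(\hat p)\big]\\
&=P_n\big[\{\hat W(z-m_0(\hat p))-W_0\tilde z\}^\top\Pi m(\hat p)\big]\\
&\quad+P_n\big[\tilde z^\top W_0\{m(\hat p)-m(p_0)\}\big]+P_n\big[\tilde z^\top W_0m(p_0)\big].
\end{align*}
The first term is $O_p(\rho^{1/2})\|\Pi m(\hat p)\|_n$ by \eqref{eq:H}. The second is $O_p(\rho\log N)$, because $m$ has Lipschitz constant $O(\log N)$. The third has mean zero for each fixed $m\in\mathcal M$. By (F3) and (F4), it is $O_p(N^{-1/2}\log N)$ uniformly over the feasible differences $m$.

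Thus $\|\Pi m(\hat p)\|_n=O_p(\sqrt{\rho\log N})$. Together with \eqref{eq:H}, this yields
\[
\|\hat A-A_0\|_n=O_p(\sqrt{\rho\log N}),\qquad \hat I-I_*=O_p(\sqrt{\rho\log N}).
\]

\emph{Step 3: Linearization.} Write
\begin{align*}
P_n[\hat A^\top(Y-\hat p)]
&=P_n[A_0^\top(Y-p_0)]-P[A_0^\top(\hat p-p_0)]+P_n[(\hat A-A_0)^\top(Y-p_0)]\\
&\quad-P_n[(\hat A-A_0)^\top(\hat p-p_0)]-(P_n-P)[A_0^\top(\hat p-p_0)].
\end{align*}
The matrix $\hat A$ does not use the choices in the second half. Conditionally on the first half and all attributes, the third term has mean zero and variance at most $C\|\hat A-A_0\|_n^2/N$, so it is $o_p(N^{-1/2})$. The fourth term is $O_p(\rho^{3/2}\sqrt{\log N})$ by Cauchy--Schwarz. The fifth is $O_p(\rho/\sqrt N)$ by its conditional variance.

Since $\rho^{3/2}=N^{-3/5}$, the last three terms and the remainder in \eqref{eq:drift} are $o_p(N^{-1/2})$. So is $(\hat I-I_*)(\hat\gamma-\gamma_0)$. The corrected estimate therefore equals $\gamma_0+I_*^{-1}P_n[A_0^\top(Y-p_0)]+o_p(N^{-1/2})$. Averaging over the two halves gives
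\[
\tilde\gamma-\gamma_0=I_*^{-1}P_N[A_0^\top(Y-p_0)]+o_p(N^{-1/2}).
\]
The conditional covariance of $Y$ is $\diag(p_0)-p_0p_0^\top$, and $p_0^\top A_0=0$. The summands thus have covariance $I_*$, and the limit law follows.

\emph{Step 4: Efficiency.} Under the additional hypotheses, we may move $\gamma_0$ in any direction $u$ and each $\Phi_S'$ in any $C^2$ direction $f_S$. Put $m(q)=\sum_Sf_S(q_S)\one_S$. Differentiating the first-order condition shows that the score is
\[
(Y-p_0)^\top\diag(p_0)^{-1}H_0\{Zu-m(p_0)\}.
\]
The covariance of two such scores is the $P[(\cdot)^\top W_0(\cdot)]$ inner product of the terms in braces. Smooth fields are uniformly dense in $\mathcal M$, and scores for the attribute distribution are orthogonal to all of these scores. By Assumption~\ref{as:design}, the residual of the $\gamma$-score after projection on the nuisance tangent space is $A_0^\top(Y-p_0)$. This is the efficient score (van der Vaart, 1998, Section~25.4), and its covariance is $I_*$. \qed

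\end{document}
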